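# UNIFORM CONVEXITY AND THE STRONG CONVERGENCE OF THREE-OPERATOR SPLITTING WITH DIMINISHING AND NON-SUMMABLE STEP-SIZES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the forward-reflected-backward iteration for the inclusion $0\in(L+M+N)x$, where $L$ is maximal monotone and the step-sizes are only required to tend to zero and have infinite sum. Adamu, Ozsahin, Ibrahim and Sunthrayuth proved strong convergence in 2-uniformly convex and uniformly smooth spaces when $M$ is strongly monotone and Lipschitz and $N$ is cocoercive. We prove that the same iteration converges strongly in every smooth uniformly convex space if $M$ and $N$ are everywhere defined monotone operators of at most linear growth and the sum is strongly monotone at a solution. Both operators may be discontinuous and set-valued, and more general matching growth and coercivity conditions are allowed. Conversely, in every reflexive, strictly convex and smooth space that is not uniformly convex, we construct such a problem and such step-sizes for which the iterates tend to infinity in norm. If the space is isomorphic to a Hilbert space, the operators can be chosen to satisfy the hypotheses of the earlier theorem.

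*2020 Mathematics Subject Classification:* 47H05, 47J25, 46B20, 49M27.

*Keywords:* Monotone inclusion, splitting, diminishing step-size, uniform convexity.

## 1. Introduction

We begin with some terminology. Throughout, $E$ is a real Banach space and $E^*$ is its dual. An operator $A:E\to2^{E^*}$ is *monotone* if
$$\langle x-y,u-v\rangle\ge0\quad\text{whenever } u\in Ax,\ v\in Ay,$$
and *maximal monotone* if, in addition, its graph lies in no larger monotone graph. A map $A:E\to E^*$ is *$\eta$-strongly monotone*, *$\mu$-cocoercive* or *$\gamma$-Lipschitz*, with positive constants $\eta,\mu,\gamma$, if for all $x,y$ it satisfies, respectively,
$$\langle x-y,Ax-Ay\rangle\ge\eta\|x-y\|^2,\qquad \langle x-y,Ax-Ay\rangle\ge\mu\|Ax-Ay\|^2,\qquad \|Ax-Ay\|\le\gamma\|x-y\|.$$

Given monotone operators $L,M,N$, we are concerned with the problem
$$\text{find } x\in E\ \text{ such that }\ 0\in(L+M+N)x. \tag{1.1}$$
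In Hilbert spaces, Davis and Yin [8] solved (1.1) with two resolvents per iteration when $L,M$ are maximal monotone and $N$ is cocoercive. When $M$ is also Lipschitz, the forward-reflected-backward method of Malitsky and Tam [13] needs only one resolvent. In both methods, the bound on a constant step-size involves the constants of the operators.

For strongly monotone $M$, Hieu, Vy and Quy [10] avoided these constants by using step-sizes with
$$\lambda_n>0,\qquad \lim_{n\to\infty}\lambda_n=0,\qquad\sum_{n=0}^\infty\lambda_n=\infty. \tag{1.2}$$
Adamu, Ozsahin, Ibrahim and Sunthrayuth [1] carried this over to Banach spaces. With $J$ the normalized duality map, their iteration is
$$\begin{cases}x_0,x_1\in E,\\ x_{n+1}=(J+\lambda_nL)^{-1}\big(Jx_n-\lambda_nMx_n-\lambda_{n-1}(Mx_n-Mx_{n-1})-\lambda_nNx_n\big),\end{cases} \tag{1.3}$$
and their hypothesis on the operators is the following.

**(H)** $L$ is maximal monotone, $M$ is strongly monotone and Lipschitz, and $N$ is cocoercive.

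They proved in [1, Theorem 3.2] that, under (H) and (1.2), the sequence (1.3) converges strongly to the solution whenever $E$ is 2-uniformly convex and uniformly smooth.

Related results for two operators, one of them Lipschitz, are due to Bello et al. [4] in 2-uniformly convex spaces and to Izuchukwu, Reich and Shehu [11], who use a strongly convex Bregman function. In Hilbert spaces, an anchoring term gives strong convergence for monotone Lipschitz problems [12]. Recent work relaxes the Lipschitz condition by adapting the step-sizes to the iterates. Ou, Themelis and Latafat [15] treat locally Lipschitz variational inequalities. Muñoz García and Roldán [14] use a linesearch for continuous operators in Hilbert spaces, and obtain weak convergence under an additional condition, such as uniform continuity on weakly compact sets. For a single generalized-$\Phi$-strongly monotone operator, Chidume, Nnakwe and Adamu [7] proved strong convergence of a Mann-type iteration in uniformly convex and uniformly smooth spaces.

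**Remark 1.1.** The proofs in [1, 11] balance a Lipschitz estimate against a quadratic lower bound for the Lyapunov functional, so they need both. These assumptions are restrictive. A strongly monotone Lipschitz map $E\to E^*$ exists only if $E$ is isomorphic to a Hilbert space (Lemma 2.7). In particular, (H) cannot hold in an infinite-dimensional $\ell_p$ or $L_p$ with $p\ne2$.

**Question A.** In which spaces does (1.3) converge for all step-sizes satisfying (1.2), and is any continuity of $M$ and $N$ needed?

We answer this question for reflexive, strictly convex and smooth spaces, the usual setting for the resolvent in (1.3).

Theorem 3.2 gives strong convergence in every such space that is uniformly convex. It replaces (H) by a growth bound on the monotone operators $M,N$ and a matching coercivity condition on the sum at a solution. For example, linear growth and strong monotonicity of the sum at the solution suffice. No continuity is assumed, and the iteration is not modified. The theorem also holds with the generalized duality map $J_p$, and then covers nonsmooth problems in every $\ell_p$, $1<p<\infty$.

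Theorem 3.4 gives the converse for (1.3). In *every* space of the class that is not uniformly convex, the iteration diverges for some admissible operators and step-sizes. The operators can be taken to satisfy (H) whenever the space admits (H) at all. Section 4 contains an application and two examples which limit any relaxation of the growth and coercivity conditions.

## 2. Preliminaries

This section collects the tools for the two theorems. We write $f(x)$ or $\langle x,f\rangle$ for the duality pairing.

**Definition 2.1.** Let $E$ be smooth and $p>1$. The *generalized duality map* $J_p:E\to E^*$ is the Gâteaux derivative of $\frac1p\|\cdot\|^p$. Thus $\langle x,J_px\rangle=\|x\|^p$ and $\|J_px\|=\|x\|^{p-1}$. We put $J=J_2$ and
$$\phi_p(x,y)=\tfrac1p\|x\|^p-\tfrac1p\|y\|^p-\langle x-y,J_py\rangle\ge0.$$

The functional used in [1] is $2\phi_2$. Expanding the definition gives
$$\langle y-z,J_px-J_py\rangle=\phi_p(z,x)-\phi_p(z,y)-\phi_p(y,x), \tag{2.1}$$
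and the choice $z=x$ yields
$$\phi_p(x,y)\le\langle x-y,J_px-J_py\rangle. \tag{2.2}$$

**Definition 2.2.** Let $E$ be reflexive, strictly convex and smooth, let $L$ be maximal monotone and let $\lambda>0$. Then $(J_p+\lambda L)^{-1}$ is a single-valued map defined on all of $E^*$. We call it the *resolvent* of $L$.

We also use two standard facts about reflexive spaces (see [2, 16]). A coercive maximal monotone operator is surjective. Adding a continuous monotone map $E\to E^*$ preserves maximal monotonicity.

The next lemma follows by homogeneity from the uniform convexity of $\|\cdot\|^p$ on bounded sets.

**Lemma 2.3.** ([18]) *Let $E$ be uniformly convex and smooth, and let $p>1$. For each $\delta>0$ there is $c_\delta>0$ such that $\phi_p(x,y)\ge c_\delta R^p$ whenever $R>0$, $\|x\|,\|y\|\le2R$ and $\|x-y\|\ge\delta R$.*

The remaining lemmas are not needed for Theorem 3.2. The first is the Bishop–Phelps–Bollobás theorem.

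**Lemma 2.4.** ([5]) *Let $E$ be smooth. For each $\epsilon>0$ there is $\nu>0$ with the following property. If $x\in E$, $v\in E^*$ and the numbers $\|x\|,\|v\|,\langle x,v\rangle$ lie in $[1-\nu,1+\nu]$, then $\|e-x\|+\|Je-v\|\le\epsilon$ for some unit vector $e$.*

**Lemma 2.5.** ([3, Fact 5.6 and Theorem 5.7]) *Let $E$ be reflexive and let $G\subset E\times E^*$ be a nonempty monotone set. For $z=(x,v)$, put $\|z\|^2=\|x\|^2+\|v\|^2$ and*
$$\begin{aligned}F(z)&=\sup_{(y,w)\in G}\{\langle x,w\rangle+\langle y,v\rangle-\langle y,w\rangle\},\\ F^\#(z)&=\sup_{(y,w)\in E\times E^*}\{\langle x,w\rangle+\langle y,v\rangle-F(y,w)\},\\ \Psi(z)&=\tfrac12\inf_{z'\in E\times E^*}\{F(z+z')+F^\#(z-z')+\|z'\|^2\}.\end{aligned}$$
*Then $\{(x,v):\Psi(x,v)=\langle x,v\rangle\}$ is a maximal monotone set containing $G$.*

**Lemma 2.6.** (Kirszbraun–Valentine, [17]) *A Lipschitz map from a subset of a Hilbert space $H$ into $H$ extends to $H$ with the same Lipschitz constant.*

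The linear case of the next lemma is well known (see [9]), and the nonlinear case reduces to it by differentiation.

**Lemma 2.7.** *A strongly monotone Lipschitz map $M:E\to E^*$ exists if and only if $E$ is isomorphic to a Hilbert space.*

*Proof.* The Riesz map of an equivalent Hilbert norm is such a map. Conversely, let $M$ have constants $\eta,\gamma$, and let $V\subset E$ be a finite-dimensional subspace. By Rademacher's theorem, the map $V\ni x\mapsto(Mx)|_V$ is differentiable at some point. The symmetric part of the derivative is a bilinear form $q_V$ with $\eta\|x\|^2\le q_V(x,x)\le\gamma\|x\|^2$ on $V$. Take the pointwise limit of $q_V$ along an ultrafilter containing all the sets $\{V:V\supset V_0\}$. This limit is an inner product on $E$ satisfying the same bounds. □

Our last lemma selects almost flat pieces of the unit sphere in a prescribed relative position. From now on,
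$$\tau=\tfrac1{10},\qquad\theta=\tfrac1{1000}.$$

**Lemma 2.8.** *Let $E$ be reflexive, strictly convex and smooth, but not uniformly convex. There are unit vectors $a_k,b_k,c_k$ and a bounded sequence $\{f_k\}\subset E^*$ such that, with $u_k=Jc_k$:*

(a) $\|Ja_k-u_k\|+\|Jb_k-u_k\|\to0$ *and* $\langle c_{k+1},u_k\rangle\ge0$;

(b) $f_k(c_k)=0$, $f_k(a_k)\to1$ *and* $f_k(b_k)\to-2$;

(c) *if $|j-k|=1$, then $f_k(c_j)=\tau$, $|f_k(a_j)-(\tau-1)|\le\theta$ and $|f_k(b_j)-(\tau+2)|\le\theta$.*

*Proof.* Since $E$ is not uniformly convex, there are vectors $c_k,d_k$ with $\|c_k\pm d_k\|=1$, $\|c_k\|\to1$ and $\inf\|d_k\|>0$. For $|t|\le1$ we have $2\|c_k\|-1\le\|c_k+td_k\|\le1$. Hence
$$\|c_k+td_k\|\to1\quad(|t|\le1),\qquad\liminf\|d_k\|>0. \tag{2.3}$$

Suppose that $\{c_k\}$ has a norm convergent subsequence, and pass to it. By strict convexity and (2.3), $\{d_k\}$ then has no norm convergent subsequence, and we replace $(c_k,d_k)$ by $(c_k+d_k/2,d_k/2)$. After normalizing, we may therefore assume that (2.3) holds, that $\|c_k\|=1$, and that $\{c_k\}$ has no norm convergent subsequence. By reflexivity, we may also assume $c_k\rightharpoonup c$ and $d_k\rightharpoonup d$. There are two cases.

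(I) For some $\kappa\in\mathbb R$, a subsequence of $d_k+\kappa c_k$ converges in norm to a vector $w$. Pass to this subsequence and replace $d_k$ by $w-\kappa c_k$, which preserves (2.3). Here $w\neq0$, since otherwise (2.3) would force $\kappa=0$ and $d_k=0$.

(II) There is no such $\kappa$. Then no sequence $\alpha c_k+\beta d_k$ with $(\alpha,\beta)\ne(0,0)$ has a norm convergent subsequence. Put $\kappa=0$.

In both cases let $w_k=d_k+\kappa c_k$. We now extract a subsequence as in Mazur's construction of basic sequences. If $y_k\rightharpoonup y$ and $V$ is a finite-dimensional subspace, then
$$\liminf\operatorname{dist}(y_k,V)\ge\tfrac12\liminf\|y_k-y\|. \tag{2.4}$$
Indeed, along a suitable subsequence realizing the left side, the nearest points in $V$ converge to some $z$. Then $\|y-z\|\le\lim\|y_k-z\|$, and (2.4) follows from the triangle inequality.

In case (II), the function $\liminf\|\alpha(c_k-c)+\beta(d_k-d)\|$ is continuous and positive on the compact set $|\alpha|+|\beta|=1$. Also, the functions $(\alpha,\beta)\mapsto\operatorname{dist}(\alpha c_k+\beta d_k,V)$ have a common Lipschitz constant. In either case, (2.4) and induction therefore give $\epsilon>0$ and a subsequence such that, for $k\ge2$ and $V_k=\operatorname{span}\{c_j,w_j:j<k\}$,
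$$\operatorname{dist}(c_k,V_k)\ge\epsilon\ \text{ in case (I)},\qquad \operatorname{dist}(\alpha c_k+\beta w_k,V_k)\ge\epsilon(|\alpha|+|\beta|)\ \text{ in case (II)}.$$
Estimate the coefficients successively, starting from the largest index, and use $w_j=w\ne0$ in case (I). This gives a constant $C$, independent of $k\ge3$, such that
$$\sum_{j=k-1}^{k+1}|\alpha_j|+\Big|\sum_{j=k-1}^{k+1}\beta_j\Big|\le C\Big\|\sum_{j=k-1}^{k+1}(\alpha_jc_j+\beta_jw_j)\Big\|. \tag{2.5}$$

Choose $\tilde c_k=\pm c_k$ successively so that $\langle\tilde c_{k+1},J\tilde c_k\rangle\ge0$. Fix $\omega\in(0,\frac12]$ with $\omega|\kappa|\le\theta$, and put $\tilde d_k=(-1)^k\omega d_k$. By (2.5) and the Hahn–Banach theorem, there is a bounded sequence $\{f_k\}$ with
$$f_k(\tilde c_k)=0,\qquad f_k(\tilde c_{k\pm1})=\tau,\qquad f_k(w_j)=(-1)^k/\omega\quad(|j-k|\le1).$$
Then $f_k(\tilde d_k)=1$ and $|f_k(\tilde d_{k\pm1})+1|\le\tau\theta$.

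By (2.3), $\|\tilde c_k+t\tilde d_k\|\to1$ for $|t|\le2$. Since $1\pm\langle\tilde d_k,J\tilde c_k\rangle\le\|\tilde c_k\pm\tilde d_k\|$, we also have $\langle\tilde d_k,J\tilde c_k\rangle\to0$. Lemma 2.4 now provides unit vectors $a_k,b_k$ such that, in norm,
$$a_k-(\tilde c_k+\tilde d_k)\to0,\quad b_k-(\tilde c_k-2\tilde d_k)\to0,\quad Ja_k-J\tilde c_k\to0,\quad Jb_k-J\tilde c_k\to0.$$
Renaming $\tilde c_k$ as $c_k$ and discarding finitely many indices gives (a)–(c). □

## 3. Main result

Fix $p>1$. We work under the following conditions.

**(C1)** $L:E\to2^{E^*}$ is maximal monotone, $M,N:E\to2^{E^*}$ are monotone with nonempty values, and (1.1) has a solution $x^*$.

**(C2)** There is a nondecreasing function $g:[0,\infty)\to(0,\infty)$, with $g(t)/t^{p-1}$ nonincreasing on $(0,\infty)$, such that
$$\|\xi\|+\|\zeta\|\le g(\|x-x^*\|)\qquad(x\in E,\ \xi\in Mx,\ \zeta\in Nx).$$

**(C3)** For each $\epsilon>0$ there is $\sigma>0$ such that
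$$\langle x-x^*,v\rangle\ge\sigma\|x-x^*\|\,g(\|x-x^*\|)\qquad\big(\|x-x^*\|\ge\epsilon,\ v\in(L+M+N)x\big).$$

For example, let $p=2$. If $M,N$ grow at most linearly and $\langle x-x^*,v\rangle\ge\eta\|x-x^*\|^2$ on the graph of the sum, then (C2) and (C3) hold with $g(t)=C(1+t)$.

**Algorithm 3.1.**

**Step 0.** Take $x_0,x_1\in E$, $\xi_0\in Mx_0$ and step-sizes satisfying (1.2). Set $n=1$.

**Step 1.** Pick any $\xi_n\in Mx_n$ and $\zeta_n\in Nx_n$, and put
$$x_{n+1}=(J_p+\lambda_nL)^{-1}\big(J_px_n-\lambda_n\xi_n-\lambda_{n-1}(\xi_n-\xi_{n-1})-\lambda_n\zeta_n\big). \tag{3.1}$$

**Step 2.** Increase $n$ by one and repeat Step 1.

For $p=2$ and single-valued $M,N$, this is exactly (1.3).

**Theorem 3.2.** *Let $E$ be a uniformly convex and smooth real Banach space, let $p>1$, and assume* (C1)–(C3). *Then every sequence generated by Algorithm 3.1 converges strongly to $x^*$.*

*Proof.* Choose elements of $Lx^*$, $Mx^*$ and $Nx^*$ with sum zero, and subtract them from the respective operators and selections. This changes neither the sum nor the iterates, and (C2), (C3) remain true with $2g$ in place of $g$. So we may assume
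$$0\in Lx^*\cap Mx^*\cap Nx^*.$$
By (C2),
$$g(st)\ge s^{p-1}g(t)\quad(0<s\le1),\qquad g(R)\le g(1)R^{p-1}\quad(R\ge1). \tag{3.2}$$
Fix $\epsilon\in(0,\frac12)$. Let $\sigma$ correspond to $\epsilon/3$ in (C3), and put $\delta=\min\{\frac12,\frac\sigma6(\epsilon/3)^p\}$.

**Part 1: evaluating $N$ at a nearby point.** Suppose that $R\ge1$ and
$$\epsilon R\le\|x-x^*\|\le R,\qquad\|y-x^*\|\le R,\qquad\|x-y\|\le\delta R.$$
We claim that
$$\langle x-x^*,l+\xi+\zeta\rangle\ge8\delta Rg(R)\qquad(l\in Lx,\ \xi\in Mx,\ \zeta\in Ny). \tag{3.3}$$
This estimate takes the place of continuity. Its proof is an approximation argument of Brøndsted–Rockafellar type.

The claim is invariant under translation, so in this part we take $x^*=0$. For $s>0$, apply Definition 2.2 to a translate of $L$. We obtain a point $z=x/2+e$ with $l':=-sJe\in Lz$. Since $x-z=z-2e=x/2-e$, the inequality $\langle x-z,l-l'\rangle\ge0$ gives
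$$\langle z,l'\rangle+2s\|e\|^2\le\tfrac12\langle x,l\rangle+\|l\|\|e\|.$$
Also $\langle z,l'\rangle\ge0$. Hence $e\to0$ as $s\to\infty$, and $\epsilon R/3\le\|z\|\le R$ for large $s$.

For such $s$, take $\xi'\in Mz$ and $\zeta'\in Nz$. Using $x-z=z-2e$ and $y-z=z+(y-x)-2e$ in the monotonicity inequalities, we get
$$\langle z,\xi'\rangle\le\langle z,\xi\rangle+4g(R)\|e\|,\qquad \langle z,\zeta'\rangle\le\langle z,\zeta\rangle+2g(R)(\delta R+2\|e\|).$$
On the other hand, (C3) and (3.2) give
$$\langle z,l'+\xi'+\zeta'\rangle\ge\sigma(\epsilon/3)^pRg(R)\ge6\delta Rg(R).$$
Adding the three upper bounds and letting $s\to\infty$, we find
$$6\delta Rg(R)\le\tfrac12\langle x,l+\xi+\zeta\rangle+2\delta Rg(R),$$
which is (3.3).

**Part 2: the energy.** By (3.1), there is $l_{n+1}\in Lx_{n+1}$ with
$$J_px_n-J_px_{n+1}=\lambda_n(l_{n+1}+\xi_{n+1}+\zeta_n)-\lambda_n(\xi_{n+1}-\xi_n)+\lambda_{n-1}(\xi_n-\xi_{n-1}).$$
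Put
$$P_n=\langle x_{n+1}-x^*,l_{n+1}+\xi_{n+1}+\zeta_n\rangle,\qquad \Gamma_n=\phi_p(x^*,x_n)-\lambda_{n-1}\langle x_n-x^*,\xi_n-\xi_{n-1}\rangle.$$
The correction term in $\Gamma_n$ is that of Malitsky and Tam [13], and is also used in [1]. Pairing with $x_{n+1}-x^*$ and using (2.1), we obtain
$$\Gamma_n-\Gamma_{n+1}=\phi_p(x_{n+1},x_n)+\lambda_nP_n+\lambda_{n-1}\langle x_{n+1}-x_n,\xi_n-\xi_{n-1}\rangle. \tag{3.4}$$

Let $\varrho=\max\{1,\|x^*\|\}$, and define
$$R_n=\max\{\varrho,\|x_{n-1}-x^*\|,\|x_n-x^*\|\},\qquad W_n=R_ng(R_n),\qquad\Theta_n=\Gamma_n+4\delta\lambda_{n-1}W_n.$$
Then $\|x_{n-1}\|,\|x_n\|\le2R_n$ and $\|\xi_n-\xi_{n-1}\|\le2g(R_n)$. So (3.4) implies
$$\Theta_n-\Theta_{n+1}\ge\phi_p(x_{n+1},x_n)+\lambda_n(P_n-4\delta W_{n+1})+2\lambda_{n-1}g(R_n)\big(2\delta R_n-\|x_{n+1}-x_n\|\big). \tag{3.5}$$

We also need a lower bound for $\Theta_n$. We have
$$\begin{aligned}\Theta_n-\phi_p(x^*,x_n)&\ge2\lambda_{n-1}g(R_n)\big(2\delta R_n-\|x_n-x^*\|\big)\\&\ge-2\lambda_{n-1}g(1)(2\delta)^{1-p}\|x_n-x^*\|^p.\end{aligned}$$
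The second inequality is trivial if $\|x_n-x^*\|\le2\delta R_n$, and otherwise follows from (3.2). When $\|x_n-x^*\|\ge\varrho$, Lemma 2.3 gives $\phi_p(x^*,x_n)\ge c_1\|x_n-x^*\|^p$. Treating this case and its complement separately, and using $\lambda_n\to0$, we conclude that
$$\Theta_n\ge\tfrac12\phi_p(x^*,x_n)-\epsilon\quad\text{for all large }n. \tag{3.6}$$

**Part 3: an alternative.** We show that, for all large $n$,
$$\Theta_{n+1}\le\Theta_n-4\delta g(1)\lambda_n\qquad\text{or}\qquad\Theta_{n+1}\le\epsilon\big((2\varrho)^p+1\big). \tag{3.7}$$

*Case 1: $\|x_{n+1}-x_n\|>\delta R_{n+1}$.* By Lemma 2.3, $\phi_p(x_{n+1},x_n)\ge c_\delta R_{n+1}^p$. By monotonicity, $P_n\ge\langle x_{n+1}-x^*,\zeta_n\rangle\ge-W_{n+1}$.

Since $\|x_{n+1}-x_n\|\le2R_{n+1}$, the last term of (3.5) is nonnegative if $R_{n+1}\le\delta R_n$. Otherwise, by (3.2), it is at least $-4\lambda_{n-1}g(1)\delta^{1-p}R_{n+1}^p$. Therefore
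$$\Theta_n-\Theta_{n+1}\ge\big(c_\delta-3g(1)\lambda_n-4g(1)\delta^{1-p}\lambda_{n-1}\big)R_{n+1}^p.$$
For large $n$ the right side is at least $c_\delta/2$, and the first inequality of (3.7) holds.

*Case 2: $\|x_{n+1}-x_n\|\le\delta R_{n+1}$ and $\|x_{n+1}-x^*\|\ge\epsilon R_{n+1}$.* Here $R_{n+1}\le R_n+\delta R_{n+1}$, so $R_{n+1}\le2R_n$ and the last term of (3.5) is nonnegative. By (3.3), $P_n\ge8\delta W_{n+1}$. Since $W_{n+1}\ge g(1)$, the first inequality of (3.7) holds again.

*Case 3: $\|x_{n+1}-x_n\|\le\delta R_{n+1}$ and $\|x_{n+1}-x^*\|<\epsilon R_{n+1}$.* Both $\|x_n-x^*\|$ and $\|x_{n+1}-x^*\|$ are less than $R_{n+1}$, so $R_{n+1}=\varrho$. By (2.2), $\phi_p(x^*,x_{n+1})\le\epsilon(2\varrho)^p$. Hence
$$\Theta_{n+1}\le\epsilon(2\varrho)^p+3\lambda_n\varrho g(\varrho),$$
which gives the second inequality of (3.7) for large $n$.

**Part 4: conclusion.** The last step is familiar from steepest descent methods for accretive operators (cf. [19]). Let (3.6) and (3.7) hold for $n\ge n_0$. Since $\{\Theta_n\}$ is bounded below and $\sum\lambda_n=\infty$, the second inequality of (3.7) holds for some $n\ge n_0$. By (3.7) and induction, it then holds for all later $n$. Thus (3.6) gives
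$$\limsup_{n\to\infty}\phi_p(x^*,x_n)\le2\epsilon\big((2\varrho)^p+2\big).$$
As $\epsilon$ was arbitrary, $\phi_p(x^*,x_n)\to0$. Lemma 2.3 shows first that $\|x_n-x^*\|<\varrho$ for large $n$, and then, with $R=\varrho$, that $x_n\to x^*$. □

If the Lipschitz and cocoercivity assumptions of [1] are kept, then in 2-uniformly convex spaces no condition at infinity is needed.

**Corollary 3.3.** *Let $E$ be 2-uniformly convex and smooth. Let $L$ be maximal monotone, $M$ monotone and $\gamma$-Lipschitz, and $N$ $\mu$-cocoercive. Suppose that $x^*$ solves (1.1) and that, for each $\epsilon\in(0,1)$,*
$$\inf\{\langle x-x^*,v\rangle:\ v\in(L+M+N)x,\ \epsilon\le\|x-x^*\|\le1/\epsilon\}>0.$$
*Then, under (1.2), the sequence (1.3) converges strongly to $x^*$.*

*Proof.* Normalize the operators as in the preceding proof. Boundedness follows as in [1]. There is $\kappa>0$ with $\phi_2(x,y)\ge\kappa\|x-y\|^2$ for all $x,y$ (see [18]). Put $t_n=\|x_n-x_{n-1}\|$ and $\Gamma_n'=\Gamma_n+\frac\gamma2\lambda_{n-1}t_n^2$. Cocoercivity gives
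$$P_n\ge\mu\|Nx_n\|^2-t_{n+1}\|Nx_n\|\ge-\frac{t_{n+1}^2}{4\mu}.$$
By (3.4) and the Lipschitz condition,
$$\Gamma'_n-\Gamma'_{n+1}\ge\Big(\kappa-\frac{\lambda_n}{4\mu}-\frac\gamma2(\lambda_{n-1}+\lambda_n)\Big)t_{n+1}^2,\qquad\Gamma'_n\ge\Big(\kappa-\frac\gamma2\lambda_{n-1}\Big)\|x_n-x^*\|^2.$$
Hence $\{x_n\}$ is bounded. The proof of Theorem 3.2 uses (C2) and (C3) only on the ball $\|x-x^*\|\le\sup_nR_n$, and on this ball they hold with a constant $g$. □

We now turn to the converse.

**Theorem 3.4.** *Let $E$ be a reflexive, strictly convex and smooth real Banach space that is not uniformly convex, and let $N=0$. There exist a maximal monotone operator $L$ with $0\in L0$, a monotone map $M:E\to E^*$ satisfying*
$$\|Mx\|\le\gamma\|x\|,\qquad\langle x,Mx\rangle\ge\eta\|x\|^2\qquad(x\in E) \tag{3.8}$$
*for some $\gamma,\eta>0$, step-sizes in $(0,1)$ satisfying (1.2), and points $x_0,x_1$, such that the sequence (1.3) satisfies $\|x_n\|\to\infty$.*

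*If $E$ is isomorphic to a Hilbert space, then $M$ can in addition be chosen strongly monotone and Lipschitz.*

*Proof.* We first construct the sequence, and then fit operators to it. The sequence gains norm by oscillating between the rays through $a_k$ and $b_k$ of Lemma 2.8. It then travels slowly to the next almost flat piece of the sphere, losing less than it has gained.

Use the notation of Lemma 2.8 and put $K=2+2\sup_k\|f_k\|$. Set $h_0=1$ and
$$h_k=\max\big\{h_{k-1}/2,\ (\|Ja_k-u_k\|+\|Jb_k-u_k\|)^{1/3}\big\}.$$
Then
$$0<h_k\to0,\qquad h_{k-1}\le2h_k,\qquad\|Ja_k-u_k\|+\|Jb_k-u_k\|\le h_k^3. \tag{3.9}$$

**Part 1: a chain from $c_{k-1}$ to $c_k$.** For $t\in[0,1]$, Lemma 2.8(a) gives
$$\|(1-t)c_{k-1}+tc_k\|\ge\max\{1-t,2t-1\}\ge\tfrac13.$$
Let $S_k$ be the arc obtained by normalizing this segment. By Lemma 2.8(b) and (c),
$$0\le f_{k-1}\le3\tau\quad\text{and}\quad0\le f_k\le3\tau\quad\text{on }S_k. \tag{3.10}$$
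There is a finite chain of unit vectors $z_0=c_{k-1},z_1,\dots,z_I=c_k$, with $I\ge2$, such that
$$\|z_i-z_{i-1}\|+\|Jz_i-Jz_{i-1}\|\le h_k^3,\qquad\operatorname{dist}(z_i,S_k)\le h_k^3. \tag{3.11}$$

To see this, take $\nu\le h_k^3/3$ from Lemma 2.4 for $\epsilon=h_k^3/3$. Choose points $y_0=c_{k-1},\dots,y_q=c_k$ of $S_k$ with consecutive distances at most $\nu$. For $j=0,\dots,q-1$ in turn, list the pairs
$$\big(y_j,\ (1-t)Jy_j+tJy_{j+1}\big),$$
where $t$ runs from $0$ to $1$ in increments of at most $\nu/2$. End the list with $(c_k,u_k)$. Consecutive pairs differ by at most $\nu$ in the sum norm, and each pair $(y,v)$ satisfies $1-\nu\le\langle y,v\rangle\le\|v\|\le1$. Applying Lemma 2.4 to all pairs except the first and the last gives (3.11). Fix one such chain for each $k$.

**Part 2: the sequence.** We define points $x_n=r_ne_n$, with $\|e_n\|=1$, and functionals $m_n$. The vector $r_nm_n$ will be $Mx_n$. For a large index $k_0$, start with
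$$x_0=b_{k_0},\quad x_1=a_{k_0},\quad m_0=-2f_{k_0},\quad m_1=f_{k_0},\quad\lambda_0=h_{k_0}^2/3.$$
We continue in stages $k=k_0+1,k_0+2,\dots$. In stage $k$ write
$$h=h_k,\qquad u=u_k,\quad f=f_k,\qquad u'=u_{k-1},\quad f'=f_{k-1}.$$
Each step follows one row of Table 1, with
$$r_{n+1}=(1-s_n\lambda_n)r_n.$$

TABLE 1. The steps of stage $k$

| Row | $e_{n+1}$ | $m_{n+1}$ | $\lambda_n$ | $s_n$ | $v_{n+1}$, up to $o(1)$ |
|---|---|---|---|---|---|
| 1 | $c_{k-1}$ | $u'$ | $h^{3/2}$ | $\frac72+2\theta$ | $(\frac72+2\theta)u'-f'$ |
| 2 | $c_{k-1}$ | $u'$ | $h$ | $\frac92+\theta$ | $(\frac72+\theta)u'$ |
| 3 | $z_i$ | $Jz_i$ if $i<I$; $\ u-\frac72hf$ if $i=I$ | $h$ | $\frac92$ | $\frac72Jz_i$ |
| 4 | $a_k$ | $f$ | $h^2$ | $-\frac72-2\theta$ | $\frac72f-2\theta u$ |
| 5 | $b_k$ | $-2f$ | $h^2/6$ | $-6-2\theta$ | $-7f-2\theta u$ |
| 6 | $a_k$ | $f$ | $h^2/3$ | $-\theta$ | $\frac72f-\theta u$ |
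| 7 | $b_k$ | $-2f$ | $h^2/6$ | $-\theta$ | $-7f-\theta u$ |

We use rows 1 and 2 once, and then row 3 for $i=1,\dots,I$. The resulting points form the *descent* $D_k$. Next we use rows 4 and 5 once, and then rows $6,7,6,\dots,7,6$, with the number of repetitions fixed below. These points form the *ascent* $A_k$. Put $A_{k_0}=\{x_0,x_1\}$.

The symbols $O$ and $o$ refer to $k\to\infty$. They are uniform within a stage, and depend neither on $k_0$ nor on the numbers of repetitions. We take $k_0$ so large that $h_k<\frac1{10}$ for $k\ge k_0$, and that all estimates below which hold for large $k$ hold throughout the construction.

The last column of the table refers to the functionals $v_{n+1}$, $n\ge1$, defined by
$$Jx_{n+1}+\lambda_nr_{n+1}v_{n+1}=Jx_n-\lambda_nr_nm_n-\lambda_{n-1}(r_nm_n-r_{n-1}m_{n-1}). \tag{3.12}$$
Equivalently,
$$(1-s_n\lambda_n)v_{n+1}=s_nJe_{n+1}+\frac{Je_n-Je_{n+1}}{\lambda_n}-m_n-\frac{\lambda_{n-1}}{\lambda_n}\Big(m_n-\frac{r_{n-1}}{r_n}m_{n-1}\Big). \tag{3.13}$$
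By (3.9) and (3.11), the second term on the right is $O(h)$ in every row, and $O(h^2)$ in row 3. The last term, including its sign, is as follows.

- In rows 1 and 2 it is $O(h^{1/2})$, because $\lambda_{n-1}/\lambda_n=O(h^{1/2})$.
- In row 3 it is $s_{n-1}hJe_{n+1}+O(h^2)$, where $s_{n-1}\in\{\frac92,\frac92+\theta\}$.
- In row 4 it is $-h^{-1}\big(u-\frac72hf-(1+\frac92h)u+O(h^2)\big)=\frac72f+\frac92u+O(h)$.
- In rows 5, 6 and 7 the ratio $\lambda_{n-1}/\lambda_n$ equals $6$, $\frac12$ and $2$. The term is, respectively, $-6(f-u)$, $\frac32f$ and $-6f$, up to $O(h)$.

This verifies the last column. In row 3 it also gives the sharper estimate
$$\|v_{n+1}-\ell Je_{n+1}\|\le\theta h+O(h^2)\le h,\qquad\text{where }\ \ell=\tfrac72+\tfrac{81}4h. \tag{3.14}$$

The norms decrease along descents and increase along ascents. Let $\underline r_k$ and $\bar r_k$ be the last norms in $D_k$ and $A_k$. The ratio $\underline r_{k+1}/\bar r_k$ does not depend on the numbers of repetitions. For $k>k_0$ we can therefore make $A_k$ so long that
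$$\underline r_{k+1}\ge8K\bar r_{k-1}. \tag{3.15}$$
Then $\bar r_k\ge8K\bar r_{k-1}$. All points before $A_k$ have norm at most $\bar r_{k-1}$, and all points after $A_k$ have norm at least $8K\bar r_{k-1}$. In particular, $r_n\to\infty$. Clearly $\lambda_n\in(0,1)$ and $\lambda_n\to0$. Since $r_{n+1}\le(1+7\lambda_n)r_n$, we also have $\sum\lambda_n=\infty$.

Consider the sets
$$G_M=\{(0,0)\}\cup\{(x_n,r_nm_n):n\ge0\},\qquad G_L=\{(0,0)\}\cup\{(x_n,r_nv_n):n\ge2\}.$$
We shall show that $G_L$ is monotone and that $G_M$ is the graph of a strongly monotone Lipschitz map. Divide the points into *groups*: each descent is one group, and each ascent consists of two groups, one on each of its rays.

**Part 3: points in different groups.** Let $w_n=m_n$ for all $n\ge0$, or $w_n=\frac27v_n$ for all $n\ge2$. Give a point of $A_k$ the label $\alpha=1$ or $\alpha=-2$, according as its direction is $a_k$ or $b_k$.

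By Table 1, $w_n$ is within $\theta$ of $\alpha f_k$ on $A_k$, and within $\theta$ of $Je_n$ on $D_k$. The only exception is $\frac27v_n$ in row 1, which is within $\theta$ of $Je_n-\frac27f_{k-1}$. By Lemma 2.8(b), it follows that
$$\|w_n\|\le K,\qquad\langle e_n,w_n\rangle\ge\tfrac12. \tag{3.16}$$
This settles all comparisons with $(0,0)$.

Let $x=re$ and $x'=r'e'$ lie in different groups, and let $w,w'$ be the corresponding functionals. We claim that
$$\begin{aligned}Q&:=\langle x-x',rw-r'w'\rangle\\&=r^2\langle e,w\rangle+r'^2\langle e',w'\rangle-rr'\big(\langle e',w\rangle+\langle e,w'\rangle\big)\ge\tfrac1{100}(r^2+r'^2).\end{aligned} \tag{3.17}$$
If a whole ascent lies strictly between the two points, their norms differ by a factor of at least $8K$. Then (3.16) gives
$$Q\ge\tfrac12(r^2+r'^2)-2Krr'\ge\tfrac14(r^2+r'^2).$$

Three cases remain. In each, Lemma 2.8, (3.10) and (3.11) bound the four pairings in $Q$ with errors of at most $3\theta$. This gives $Q\ge Q_0-3\theta(r+r')^2$, with $Q_0$ as follows.

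(i) *The points lie on the two rays of one ascent.* If $\alpha=1$ and $\alpha'=-2$, then $Q_0=(r+2r')^2$.

(ii) *The points lie in consecutive ascents.* The mixed pairings are $\alpha(\tau-\alpha')$ and $\alpha'(\tau-\alpha)$, up to the stated errors. Hence
$$Q_0=(\alpha r+\alpha'r')^2-\tau(\alpha+\alpha')rr'.$$
If $\alpha=\alpha'$, then $Q_0\ge r^2+r'^2$. Otherwise, by symmetry, let $\alpha=1$ and $\alpha'=-2$. Then
$$Q_0=(r-2r')^2+\tau rr'=\big(1-\tfrac\tau4\big)(r-2r')^2+\tfrac\tau4(r^2+4r'^2).$$

(iii) *$x\in A_{k-1}\cup A_k$ and $x'\in D_k$.* Up to the stated errors, $\langle e,w\rangle\ge1$, $\langle e',w'\rangle\ge1$ and $\langle e',w\rangle\le3\tau$. Likewise $\langle e,w'\rangle\le1+\frac47$, because $f_{k-1}(e)\ge-2-\theta$. Hence we may take
$$Q_0=r^2+r'^2-\big(\tfrac3{10}+\tfrac{11}7\big)rr'\ge\tfrac9{140}(r^2+r'^2).$$

In all three cases $Q_0\ge\frac1{40}(r^2+r'^2)$. Since $\frac1{40}-6\theta>\frac1{100}$, this proves (3.17).

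It follows that $Q\ge\frac1{200}(r+r')^2\ge\frac1{200}\|x-x'\|^2$. Since also $Q\le K(r+r')\|x-x'\|$, the two points are distinct and
$$\|rw-r'w'\|\le K(r+r')\le200K^2\|x-x'\|.$$

**Part 4: points on one ray of an ascent.** Along such a group, $e_n=e$ and $m_n$ are constant, while $r_n$ is strictly increasing. By (3.16), the required inequalities for $G_M$ hold with constants $\frac12$ and $K$.

For $G_L$ it suffices to show that the positive numbers $\langle e,v_n\rangle$ are nondecreasing along the group.

On the ray through $b_k$, row 5 gives $14-2\theta+o(1)$. By (3.13), all occurrences of row 7 give one and the same value, which is $14-\theta+o(1)$.

On the ray through $a_k$, row 4 gives $\frac72-2\theta+o(1)$ and row 6 gives $\frac72-\theta+o(1)$. The occurrences of row 6 differ in (3.13) only through $r_{n-1}/r_n$. This ratio is smallest at the first occurrence and constant afterwards. Its coefficient in $\langle a_k,v_{n+1}\rangle$ is a positive multiple of $f(a_k)>0$. The assertion follows.

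**Part 5: points in one descent.** Let $x_i,x_j\in D_k$ with $i<j$, and put $\Delta=r_i-r_j>0$. Within $D_k$ the direction changes only in row 3. So (3.11) shows that consecutive points satisfy $\|x_n-x_{n+1}\|\le2(r_n-r_{n+1})$, and the same holds for their images under $J$. Summing, and using the definition of $J$, we get
$$\|x_i-x_j\|\le2\Delta,\qquad\|Jx_i-Jx_j\|\le2\Delta,\qquad\langle x_i-x_j,Jx_i-Jx_j\rangle\ge\Delta^2. \tag{3.18}$$
If $x_j$ comes from row 3, then Table 1, (3.10) and (3.11) also give
$$\Delta\ge\tfrac92hr_i,\qquad\min\{f(x_i),f'(x_j)\}\ge-Kh^3r_i\ge-Kh^2\Delta. \tag{3.19}$$

Consider $G_M$ first. We have $r_im_i-r_jm_j=Jx_i-Jx_j$, unless $x_j$ is the last point of $D_k$. In that case there is an additional term $\frac72hr_jf$, of norm at most $K\Delta$. Since then $f(x_j)=0$, its pairing with $x_i-x_j$ is at least $-Kh^2\Delta^2$. As $\Delta\le\|x_i-x_j\|\le2\Delta$, in both cases
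$$\langle x_i-x_j,r_im_i-r_jm_j\rangle\ge\tfrac18\|x_i-x_j\|^2,\qquad\|r_im_i-r_jm_j\|\le(2+K)\|x_i-x_j\|.$$

Now consider $G_L$. If both points come from row 3, then (3.14), (3.18) and (3.19) give
$$\langle x_i-x_j,r_iv_i-r_jv_j\rangle\ge\ell\Delta^2-4hr_i\Delta\ge\big(\tfrac72-\tfrac89\big)\Delta^2>0. \tag{3.20}$$

If $x_i$ comes from row 1 or 2 and $x_j$ from row 3, then
$$v_i=\ell Je_i+\theta'u'-\chi f'+o(1),\qquad\theta'\in\{\theta,2\theta\},\quad\chi\in\{0,1\}.$$
Here $\langle x_i-x_j,u'\rangle\ge\Delta$ and $f'(x_i)=0$. By (3.18) and (3.19),
$$\langle x_i-x_j,v_i-\ell Je_i\rangle\ge\big(\theta-Kh^2-o(1)\big)\Delta\ge0.$$
So (3.20) still holds.

Finally, suppose the points come from rows 1 and 2. They lie on the ray through $c_{k-1}$, and Table 1 gives $\langle c_{k-1},v_i\rangle>\langle c_{k-1},v_j\rangle>0$. Since $r_i>r_j$, the monotonicity inequality holds here too.

Thus $G_L$ is monotone, and $G_M$ is the graph of a strongly monotone Lipschitz map $M_0$ on $\{0\}\cup\{x_n:n\ge0\}$.

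**Part 6: extension.** Let $L$ be any maximal monotone extension of $G_L$. If $M$ extends $M_0$, then (3.12) and the single-valuedness of the resolvent show that $\{x_n\}$ is the sequence (1.3). It remains to choose $M$.

Apply Lemma 2.5 to $G_M$. Since $(0,0)\in G_M$, (3.16) gives, for $z=(x,v)$,
$$0\le F(z)\le\sup_{r\ge0}\big\{r(K\|x\|+\|v\|)-\tfrac12r^2\big\}\le K^2\|z\|^2.$$
Hence $F^\#(z)\ge\|z\|^2/(4K^2)$ and $\Psi(z)\ge\|z\|^2/(16K^2)$. The resulting maximal monotone extension $\widetilde M$ therefore satisfies
$$\langle x,v\rangle\ge\frac{\|x\|^2+\|v\|^2}{16K^2}\qquad(v\in\widetilde Mx).$$
Its inverse is coercive and maximal monotone, hence surjective. So $\widetilde M$ is defined everywhere. Any selection $M$ of $\widetilde M$ that extends $M_0$ is monotone and satisfies (3.8) with $\gamma=1/\eta=16K^2$.

If $E$ has an equivalent Hilbert norm, we extend $M_0$ differently. Use that norm to identify $E^*$ with $E$. Let $0<\eta_0<\gamma_0$ be strong monotonicity and Lipschitz constants of $M_0$ in that norm, and put $t=\eta_0/\gamma_0^2$. Then $\mathrm{Id}-tM_0$ has Lipschitz constant at most $(1-\eta_0^2/\gamma_0^2)^{1/2}<1$. By Lemma 2.6, it extends to a map $T$ on $E$ with the same bound. The map $M=(\mathrm{Id}-T)/t$ extends $M_0$, and it is strongly monotone and Lipschitz for either norm. Since $M0=0$, it satisfies (3.8). □

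Together, the two theorems answer Question A.

**Corollary 3.5.** *Let $E$ be reflexive, strictly convex and smooth. The following are equivalent.*

(i) *$E$ is uniformly convex.*

(ii) *For $p=2$, every sequence generated by Algorithm 3.1 under* (C1)–(C3) *converges strongly to the solution of (1.1).*

*If* (H) *can be satisfied in $E$, that is, if $E$ is isomorphic to a Hilbert space, these are also equivalent to the following.*

(iii) *Every sequence generated by (1.3) under* (H) *and (1.2) converges strongly to the solution of (1.1).*

*Proof.* Theorem 3.2 gives (i)⇒(ii). Under (H), the sum $L+M+N$ is maximal monotone and strongly monotone, so it has a zero. Also $M$ and $N$ are Lipschitz. Hence (C1)–(C3) hold with $p=2$ and $g(t)=C(1+t)$, which gives (ii)⇒(iii).

The operators of Theorem 3.4 satisfy (C1)–(C3) with $x^*=0$ and $g(t)=\gamma(1+t)$. This gives (ii)⇒(i). Lemma 2.7 and the last assertion of Theorem 3.4 give (iii)⇒(i). □

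**Remark 3.6.** These results compare with earlier ones as follows.

(1) Theorem 3.2 contains [1, Theorem 3.2] and the corresponding Hilbert space result of [10]. It replaces 2-uniform convexity by uniform convexity, and uniform smoothness by smoothness. It replaces Lipschitz continuity and cocoercivity by a growth bound, and strong monotonicity of $M$ by a condition on the sum at one point. By Corollary 3.5, the convexity assumption cannot be weakened within reflexive, strictly convex and smooth spaces. Under (H), the same is true among those spaces that admit (H).

(2) With $N=0$, Theorem 3.2 gives strong convergence of the forward-reflected-backward method without the Lipschitz condition of [4, 11] and without the adaptive step-sizes of [14, 15]. With $M=0$, it gives strong convergence of the forward-backward method. Those papers, and [12], also treat merely monotone problems, which (C3) does not cover.

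(3) The step-sizes in Theorem 3.4 satisfy the assumptions of [1], but they are not monotone. We make no claim about the converse for nonincreasing step-sizes, or for $p\ne2$.

(4) Bolte and Pauwels [6] showed that Bregman descent can fail to converge for a specially constructed Legendre function in the plane. Theorem 3.4 is of a different kind, since the norm is given in advance and the problem has a unique solution. It applies, for instance, to the $\ell_2$-sum of the planes $(\mathbb R^2,\|\cdot\|_k)$, $k\ge2$. This space is smooth, strictly convex and isomorphic to $\ell_2$, but not uniformly convex.

## 4. Illustrations and applications

The first example applies Theorem 3.2 in spaces where, for $p\neq2$, (H) cannot hold. The other two concern the conditions (C2) and (C3).

**Example 4.1.** Let $E=\ell_p(\mathbb Z)$ with $1<p<\infty$, and let $b\in E^*$. Consider the minimization of $\|x\|_1+G(x)+\|x\|_\infty$, where
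$$G(x)=\frac1p\sum_{i\in\mathbb Z}\big(|x(i)|^p+|x(i+1)-x(i)|^p\big)-\langle x,b\rangle.$$
The objective is proper, lower semicontinuous, strictly convex and coercive, so it has a unique minimizer $x^*$. Its last two terms are continuous. Hence $x^*$ solves (1.1) with
$$L=\partial\|\cdot\|_1,\qquad M=\nabla G,\qquad N=\partial\|\cdot\|_\infty.$$

We have $\|Mx\|\le(1+2^p)\|x\|^{p-1}+\|b\|$, and the values of the set-valued operator $N$ lie in the unit ball. So (C2) holds with $g(t)=C(1+t^{p-1})$. Since $M-J_p$ is monotone, (2.2) gives $\langle x-x^*,v\rangle\ge\phi_p(x,x^*)$ for $v\in(L+M+N)x$. Lemma 2.3, with
$$R=1+\|x^*\|+\|x-x^*\|,\qquad\delta=\frac{\epsilon}{1+\|x^*\|+\epsilon},$$
then gives (C3). Thus Algorithm 3.1 converges strongly to $x^*$ for all step-sizes satisfying (1.2). The resolvent is explicit:
$$\big((J_p+\lambda L)^{-1}w\big)(i)=\operatorname{sgn}(w(i))\,\max\{|w(i)|-\lambda,0\}^{1/(p-1)}.$$

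**Example 4.2.** The growth order $t^{p-1}$ in (C2) cannot be increased. Let $E=\mathbb R$ and $L=M=0$. Let $N$ be any odd, continuous, strictly increasing function with $N(t)/t^{p-1}\to\infty$ as $t\to\infty$. With $g=1+N$, all our conditions hold except the requirement on $g(t)/t^{p-1}$.

Let $\{r_n\}$ run through all sufficiently large integers in increasing order, repeating each finitely often, and put
$$\lambda_n=\frac{r_n^{p-1}+r_{n+1}^{p-1}}{N(r_n)}.$$
Then $\lambda_n\to0$, and enough repetitions ensure $\sum\lambda_n=\infty$. The unbounded sequence $x_n=(-1)^nr_n$ satisfies (3.1).

**Example 4.3.** For operators of linear growth, the factor $g$ in (C3) cannot be replaced by a sublinear function. Let $\psi:[0,\infty)\to(0,\infty)$ be continuous and nondecreasing, with $\psi(t)/t\to0$ as $t\to\infty$. In the Euclidean plane, take $p=2$ and $M=0$. Let $N$ be the rotation by a right angle, and let $L$ be the subdifferential of $x\mapsto\int_0^{\|x\|}\psi(t)\,dt$. Then (C1) and (C2) hold with $x^*=0$ and $g(t)=1+t$, and
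$$\langle x,v\rangle=\|x\|\psi(\|x\|)\qquad(v\in(L+N)x).$$

Write $r_n=\|x_n\|$. Choose $r_1$ so large that $6\psi(2r)<r$ for all $r\ge r_1$, and put $\lambda_n=6\psi(2r_n)/r_n$ for $n\ge1$. From (3.1),
$$r_{n+1}\le r_n\sqrt{1+\lambda_n^2}\le r_{n+1}+\lambda_n\psi(r_{n+1}).$$
Since $\sqrt{1+\lambda^2}\ge1+\lambda^2/3$ on $[0,1]$, induction gives $\lambda_n<1$ and
$$(1+\lambda_n^2/6)\,r_n\le r_{n+1}\le(1+\lambda_n)\,r_n.$$
If $\{r_n\}$ were bounded, $\{\lambda_n\}$ would be bounded away from zero, contradicting the left inequality. So $r_n\to\infty$ and $\lambda_n\to0$. The right inequality then gives $\sum\lambda_n=\infty$. Thus (1.2) holds and the iterates diverge.

**Conclusion:** Under the growth and coercivity conditions (C2) and (C3), three-operator splitting with arbitrary diminishing and non-summable step-sizes converges strongly in every smooth uniformly convex space. The monotone forward operators need not be continuous or single-valued. For the normalized duality map, this convergence property characterizes uniform convexity among reflexive, strictly convex and smooth spaces. Under the operator hypotheses of [1], the same characterization holds among those spaces in which the hypotheses can be met.
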